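\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}Q.E.D.}
\newcommand{\pf}[1]{\noindent\underline{\it #1:}}
\newcommand{\T}{{\sf T}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cJ}{{\cal J}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Recycled Estimation in Nonlinear Regression\\ with an Exponentially Accurate Normal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study random weighting, or {\it recycling}, of the least squares equations in analytic nonlinear regression with independent errors of unknown distribution. Using complex weights of variance $-1$, we construct a randomized estimator whose studentized law is standard normal up to a total variation error of order $e^{-cn}$ for bounded errors and $e^{-c\sqrt n}$ for sub-Gaussian errors. Its covariance can be made arbitrarily close to that of least squares. The errors may be skewed, heteroscedastic or lattice. We show that both rates are optimal and that analyticity cannot be dropped.
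\end{abstract}

\section{Introduction}

Least squares is the standard way to fit a nonlinear regression, but it comes with none of the exact distribution theory of the normal linear model. Let
\begin{equation}\label{model}
y_j=f_j(\theta_0)+\epsilon_j,\qquad f_j(\theta):=f(x_j;\theta),\qquad j=1,\dots,n,
\end{equation}
where the inputs $x_j$ are fixed, $\theta_0$ is an interior point of a compact set $\Theta\subset\mathbb R^p$, and the errors are independent with mean zero. The least squares estimator (LSE) $\hat\theta_n$ minimizes
\begin{equation}\label{Q}
Q_n(\theta):=\sum_{j=1}^n(y_j-f_j(\theta))^2 .
\end{equation}
Jennrich (1969) and Wu (1981) gave conditions for its consistency and asymptotic normality. The normal approximation is in general wrong at order $n^{-1/2}$, because the model is curved and the errors are not normal (see Ivanov (1997)).

Resampling is the usual remedy. Boukai and Zhang (2018) attach exchangeable nonnegative weights to the terms of (\ref{Q}), call the minimizer the {\it recycled} estimate, and study its first order validity. In their simulations, nominal $95\%$ intervals cover as little as about $80\%$ of the time, and the shortfall depends on the weights. This raises the question of how accurate inference in (\ref{model}) can be made, and by which weights.

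The known refinements have polynomial rates. Suitable weights, with studentization, give second order accuracy (Barbe and Bertail (1995), Das and Lahiri (2019)). Each iteration of the bootstrap gains a further power of $n^{-1/2}$ under Cram\'er's condition, which excludes lattice data (Beran (1987), Hall and Martin (1988)). The parametric corrections of Pfanzagl (1973) and the hull intervals of Kuchibhotla, Balakrishnan and Wasserman (2024) also have polynomial accuracy in general. Methods with finite-sample guarantees either assume a known error law and concern the whole vector $\theta_0$ (Hartley (1964)), or bound the coverage from one side only (Dufour (2006), Wasserman, Ramdas and Balakrishnan (2020)). Recent work on debiasing (Lin et al.\ (2024), Chang and Kuchibhotla (2026), Beyhum et al.\ (2026)) corrects the mean of an estimator, in some cases to all orders, but not the shape of its law.

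We show that the whole law can be corrected to all orders. Our estimator is a single draw from a smoothed recycled distribution. After studentization it is normal up to an error that is exponentially small in a power of $n$, and we determine the best possible power. The ordinary normal intervals for all linear functions of $\theta_0$ are then exact to this accuracy at all levels, and have essentially the least squares length. To our knowledge, no earlier method of this length has coverage error smaller than every power of $n$ in model (\ref{model}) with unknown error laws.

Several ingredients have precedents. Stefanski (1989) used imaginary noise for unbiased estimation, and Cook and Stefanski (1994) and Shimodaira (2008) extrapolate a resampling variance to $-1$. Products of the form $\prod(1+it\xi_j)$ appear in McLeish (1974) and, with real argument, in empirical likelihood (Owen (1988)). We represent the law of a root as in Skovgaard (1990), and use the saddlepoint method of Daniels (1954) on truncated complex contours, as in Sj\"ostrand (1982). Closest in aim are Lou, Bresler and Pananjady (2024, 2025), who use the positive part of a signed kernel to turn one {\it known} noise law into another, with a logarithmic inflation of the noise. Here the error laws are unknown and the inflation is arbitrarily small.

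Section 2 states the assumptions. Section 3 introduces the weights and the estimator and gives the main results. Section 4 discusses implementation and examples, and Section 5 contains the proofs.

\section{On the LS Estimation}

The dimension $p$ and a constant $L\ge2$ are fixed throughout. We write $i=\sqrt{-1}$. For complex vectors, $a^\T b$ is the bilinear product and $|a|$ is the Hermitian norm. We use a quantitative form of Jennrich's identifiability condition.

\medskip
\noindent{\it \underline{Condition J:} $\frac1n\sum_{j=1}^n(f_j(\theta)-f_j(\theta_0))^2\ge|\theta-\theta_0|^2/L$ for all $\theta\in\Theta$.}

\medskip
\noindent{\it \underline{Assumption A:} $\Theta$ has diameter at most $L$. Each $f_j$ extends to a holomorphic function on $\{\theta\in\mathbb C^p:{\rm dist}(\theta,\Theta)<1/L\}$ that is bounded by $L$ and real at real points.}

\medskip
\noindent{\it \underline{Assumption E:} The errors are independent, with $E\epsilon_j=0$, $\sigma_j^2:=E\epsilon_j^2\ge1/L$ and $E\epsilon_j^4\le L$.}

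\medskip
The errors need not be identically distributed, symmetric or continuous. For $0<\beta<\infty$ we say that they have {\it tails of order $\beta$} if $P(|\epsilon_j|>x)\le L\exp(-x^\beta/L)$ for all $j$ and all $x>0$. Tails of order $\infty$ means $|\epsilon_j|\le L$. We put
\[
\kappa:=\beta/(\beta+2),\qquad\text{with }\kappa:=1\text{ for }\beta=\infty .
\]
Define
\[
A_n:=\frac1n\sum_{j=1}^n\nabla f_j(\theta_0)\nabla f_j(\theta_0)^\T,\qquad
B_n:=\frac1n\sum_{j=1}^n\sigma_j^2\nabla f_j(\theta_0)\nabla f_j(\theta_0)^\T .
\]
Letting $\theta\to\theta_0$ in Condition J gives $A_n\succeq I/L$, and hence $B_n\succeq I/L^2$. The linear term in the classical expansion of $\sqrt n(\hat\theta_n-\theta_0)$ is
\begin{equation}\label{Z}
Z_n:=\frac1{\sqrt n}\,A_n^{-1}\sum_{j=1}^n\epsilon_j\nabla f_j(\theta_0),\qquad
\Sigma_n:={\rm Cov}(Z_n)=A_n^{-1}B_nA_n^{-1}.
\end{equation}
In the next section we construct an estimator $\tilde\theta_n$ and a data-based matrix $S_n$ close to $\Sigma_n$. We show that the law of
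\begin{equation}\label{R}
\tilde R_n:=\sqrt n\,S_n^{-1/2}(\tilde\theta_n-\theta_0)
\end{equation}
is within $C\exp(-cn^\kappa)$ of $\cN_p(0,I)$ in total variation.

\section{Recycled Estimation via Random Weighting}

\noindent{\it \underline{Assumption W:} The weights are $w_j=2e^{i\omega_j}$, where the $\omega_j$ are i.i.d.\ with density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$ and are independent of everything else.}

\medskip
Let $E^*$ denote expectation over the weights. Then $E^*w_j=1$ and $E^*w_j^m=0$ for $m\ge2$. In particular $\tau^2:=E^*(w_j-1)^2=-1$. For every complex $x$,
\begin{equation}\label{w}
E^*e^{w_jx}=1+x,\qquad E^*w_je^{w_jx}=1,\qquad E^*w_j^me^{w_jx}=0\quad(m\ge2).
\end{equation}
These identities explain the choice. A weighted error $w_j\epsilon_j$ has ``characteristic function'' $E(1+it\epsilon_j)=1$, whatever the law of $\epsilon_j$. So recycling with these weights cancels the sampling error, and Gaussian smoothing can put an exactly normal error in its place. Given the data, the result is only a signed density. The main point is that it is almost a probability density as soon as the smoothing covariance slightly exceeds that of the LSE.

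The construction has three steps and two tuning constants, $\eta\in(0,1/2]$ and $\rho>0$.

\medskip
\noindent{\it Step 1 (pilot).} Put each index in a set $\cP$ with probability $\eta$, independently, and let $\cM$ be the set of remaining indices. Let $\check\theta$ be a measurable LSE over $\Theta$ based on $\cP$, and let $h_j:=\nabla f_j(\check\theta)$. Set
\[
\hat A:=\frac1n\sum_{j\in\cM}h_jh_j^\T,\qquad
\hat B:=\frac{1-\eta}{\eta n}\sum_{j\in\cP}(y_j-f_j(\check\theta))^2h_jh_j^\T,\qquad
S_n:=(1+\eta)\hat A^{-1}\hat B\hat A^{-1}.
\]
We work in the standardized parameter $z$, with
\[
g_j(z):=f_j(\check\theta+S_n^{1/2}z),\qquad b_j:=S_n^{-1/2}\hat A^{-1}h_j .
\]

\noindent{\it Step 2 (recycling).} The randomly weighted normal equations, with gradients held at the pilot, are $G^*(z)=0$, where
\[
G^*(z):=\frac1n\sum_{j\in\cM}w_jb_j\,(g_j(z)-y_j).
\]
A prime will denote the Jacobian matrix in $z$. For $\lambda\in\mathbb C^p$ put
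\[
\cK(\lambda,z):=E^*\big[e^{-n\lambda^\T G^*(z)}\det G^{*\prime}(z)\big],\qquad
\ell_j:=1+\lambda^\T b_j\,(y_j-g_j(z)).
\]
By the Cauchy--Binet formula, $\det G^{*\prime}=\sum_Tc_T(z)\prod_{j\in T}w_j$. Here $T$ runs over the $p$-element subsets of $\cM$, and $c_T:=n^{-p}\det(b_j)_{j\in T}\det(\nabla g_j)_{j\in T}$. Hence (\ref{w}) gives
\begin{equation}\label{K}
\cK(\lambda,z)=\sum_Tc_T(z)\prod_{j\in\cM\setminus T}\ell_j
=\Big(\prod_{j\in\cM}\ell_j\Big)\det\Big(\frac1n\sum_{j\in\cM}\frac{b_j\nabla g_j(z)^\T}{\ell_j}\Big),
\end{equation}
the second form being valid where no $\ell_j$ vanishes. Let $\varphi_n(z):=(n/2\pi)^{p/2}e^{-nz^\T z/2}$ and $U:=\{u\in\mathbb R^p:|u|\le\rho\}$. The {\it smoothed recycled density} is
\begin{equation}\label{k}
k(u):=\Big(\frac n{2\pi}\Big)^p\int_U\!\int_U\varphi_n(r-it)\,\cK(it,\,u+r-it)\,dt\,dr,\qquad u\in U .
\end{equation}
It is real, by the symmetry $t\to-t$. Formally, (\ref{k}) is the Fourier representation of $E^*\varphi_n(u-z^*)$, where $z^*$ is the root of $G^*$, with the contour shifted and truncated. The proofs use only the definition (\ref{k}).

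\medskip
\noindent{\it Step 3 (draw).} Draw $\tilde z$ from the density on $U$ proportional to $k_+:=\max(k,0)$, and set
\[
\tilde\theta_n:=\check\theta+S_n^{1/2}\tilde z .
\]
If $\hat A$ or $\hat B$ is singular, we put $S_n=I$ and $\tilde z=0$. If (\ref{k}) is undefined or $k_+\equiv0$, we put $\tilde z=0$.

\begin{thm}\label{main}
Suppose that Condition J and Assumptions A and E hold. There are positive constants $c_0,c,C$, depending only on $p$ and $L$, with the following property. Let $n\ge1$, $0<\eta\le1/2$, $0<\rho\le c_0\eta$ and $M\ge1$, and put
\[
\delta_n:=Cn^C\Big\{\exp\Big(-\frac{c\,n\eta\rho^2}{M^2}\Big)+\max_jP(|\epsilon_j|>M)^{1/2}\Big\}.
\]
Then, with ${\cal L}$ denoting the law of a random element,
\begin{enumerate}
\item[(i)] $d_{TV}\big({\cal L}(S_n,\tilde R_n),\ {\cal L}(S_n)\otimes\cN_p(0,I)\big)\le\delta_n$;
\item[(ii)] $P(\|S_n-\Sigma_n\|>C\eta)\le\delta_n$;
\item[(iii)] $P\big(|\sqrt n(\tilde\theta_n-\theta_0)-Z_n|>x\sqrt\eta\,\big)\le C/x+\delta_n$ for all $x>0$.
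\end{enumerate}
\end{thm}

The number $M$ does not enter the construction, so the estimator adapts to the tails of the errors.

\begin{cor}\label{rates}
Suppose in addition that the errors have tails of order $\beta\in(0,\infty]$.
\begin{enumerate}
\item[(a)] For fixed $\eta$ and $\rho\le c_0\eta$, Theorem \ref{main} holds with $\delta_n=C'\exp(-c'n^\kappa)$, where $c',C'>0$ depend only on $p,L,\beta,\eta,\rho$.
\item[(b)] For $\eta=1/\log n$, $\rho=\eta^2$ and large $n$, it holds with $\delta_n=\exp\{-c'(n/\log^5n)^\kappa\}$, where $c'>0$ depends only on $p,L,\beta$. In this case $S_n=\Sigma_n+o_P(1)$ and $\sqrt n(\tilde\theta_n-\theta_0)=Z_n+o_P(1)$.
\end{enumerate}
\end{cor}

The tuning in (b) needs no knowledge of $L$ or $\beta$. It makes $\tilde\theta_n$ first order equivalent to the LSE, so that the randomization is asymptotically negligible.

The next theorem shows that the power $\kappa$ cannot be improved in any model, that analyticity is needed, and that zero error is in general unattainable. Randomized procedures are allowed throughout.

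\begin{thm}\label{lower}
\begin{enumerate}
\item[(a)] Suppose that Assumption A holds for every $n$. Fix an open ball in $\Theta$, a unit vector $v$, $K>0$ and $\beta\in(0,\infty]$. There is $C'$ such that, for all large $n$, every estimator $\tilde\gamma$ and scale $\tilde s>0$ satisfy
\[
\sup\Big[\ \sup_x\Big|P\Big(\frac{\sqrt n(\tilde\gamma-v^\T\theta_0)}{\tilde s}\le x\Big)-\Phi(x)\Big|+P(\tilde s>K)\Big]\ge\exp(-C'n^\kappa).
\]
The outer supremum is over $\theta_0$ in the ball and over errors that satisfy Assumption E and have tails of order $\beta$.
\item[(b)] Let $f:[0,1]\to(0,1)$ be continuous and strictly increasing, and let the $y_j$ be Bernoulli with mean $f(\theta_0)$. Suppose that, for some $c,C>0$, some sequence $(\tilde\theta_n,S_n)$ satisfies Theorem \ref{main}(i) and $P(S_n>C)\le\delta_n$ with $\delta_n=Ce^{-cn}$, for all $n$ and all $\theta_0\in(0,1)$. Then $f^{-1}$ is analytic.
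\item[(c)] Let $\Theta=[1/4,3/4]^2$. Let half of the $y_j$ be Bernoulli with mean $\theta_1$, and the others Bernoulli with mean $\theta_2e^{-\theta_1}$. A confidence set for $\theta_2$ with coverage exactly $1-\alpha$ throughout the interior of $\Theta$ also contains each false value in $(1/4,3/4)$ with probability $1-\alpha$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark:} Randomization cannot be avoided in Theorem \ref{main}(i), since the data may be discrete. Theorem \ref{lower}(a) concerns accuracy uniformly over confidence levels. We do not claim that $\kappa$ is optimal at a single fixed level, or that the dependence of $\delta_n$ on $\eta$ is optimal.

\section{Implementation and Examples}

By (\ref{K}), no weights have to be simulated. The procedure needs one least squares fit and the $2p$-dimensional integral (\ref{k}), whose integrand costs $O(n)$ operations. The results assume that (\ref{k}) is evaluated exactly. A numerical error in $k$ adds at most a constant multiple of its $L^1(U)$ norm to the bound in Theorem \ref{main}(i). We have not computed the constants and report no simulations, so we make no claim about a particular small $n$.

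\subsection{Confidence Statements}

Theorem \ref{main}(i) allows $\tilde\theta_n$ to be treated as one observation from $\cN_p(\theta_0,S_n/n)$ with $S_n$ known. Any probability computed in that experiment is correct to within $\delta_n$. In particular, for all $v\ne0$ and all $\alpha\in(0,1)$,
\begin{equation}\label{ci}
\Big|P\Big(|v^\T(\tilde\theta_n-\theta_0)|\le\Phi^{-1}(1-\alpha/2)\sqrt{v^\T S_nv/n}\Big)-(1-\alpha)\Big|\le\delta_n .
\end{equation}
The same holds for one-sided limits, chi-square ellipsoids and simultaneous intervals. By Theorem \ref{main}(ii), the length of the interval in (\ref{ci}) is, with probability at least $1-\delta_n$, a factor $1+O(\eta)$ times that of the first order least squares interval.

In the setting of Corollary \ref{rates}(a), the normal tail probabilities also have vanishing {\it relative} error for deviations up to a small multiple of $n^{\kappa/2}$. For bounded errors this range has order $\sqrt n$. For Student's statistic with skewed errors the corresponding range is $o(n^{1/6})$, even in the location model (Jing, Shao and Wang (2003)).

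\subsection{Illustrative Examples}

Model I of Boukai and Zhang (2018) is $f(x;\theta)=\theta_1xe^{-\theta_2x}$ with inputs in $[0,10]$. Take $\Theta=[1,3]\times[-1,1]$, and suppose that each of $[1,3]$ and $[7,9]$ contains at least $n/10$ inputs. Assumption A is immediate. For $x\in[1,3]$ and $x'\in[7,9]$, the map $\theta\mapsto(f(x;\theta),f(x';\theta))$ has a uniformly Lipschitz inverse, because $\log(f/x)=\log\theta_1-\theta_2x$. Pairing the inputs gives Condition J. Thus (\ref{ci}) holds for each coordinate with error $C'e^{-c'\sqrt n}$ under arbitrary sub-Gaussian errors satisfying Assumption E.

For a second example, keep this design and let the $y_j$ be binary with $f(x;\theta)=1/(1+e^{-\theta_1-\theta_2x})$. The same argument applies with the logit in place of the logarithm. The errors are now skewed, heteroscedastic and lattice, and (\ref{ci}) holds with error $C'e^{-c'n}$.

\section{Technical Details and Proofs}

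Until the end of the proof of Theorem \ref{main}, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $p$ and $L$ and may change from line to line. The constant $c_0\le1$ is taken as small as needed. Put
\[
N:=n\eta\rho^2/M^2,\qquad q_M:=\max_jP(|\epsilon_j|>M).
\]
We call a quantity {\it negligible} if its modulus is at most $Cn^C(e^{-cN}+q_M^{1/2})$. Theorem \ref{main} is trivial when $\delta_n\ge1$. We may therefore assume that $N$, and hence $n$, exceeds any given constant, and that each of the finitely many negligible bounds below is less than $1/n$. In particular,
\[
q_M\le n^{-2},\qquad\rho\ge n^{-1/2},\qquad M/\eta\le n .
\]
By Cauchy's estimates, the derivatives of $f_j$ up to order three are $O(1)$ within distance $1/(2L)$ of $\Theta$, and $f_j$ is $C$-Lipschitz on $\Theta$.

Let $\cF$ be the $\sigma$-field generated by $\cP$ and $(y_j)_{j\in\cP}$. Set
\[
z_0:=S_n^{-1/2}(\theta_0-\check\theta),\quad
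\xi:=\frac1n\sum_{j\in\cM}b_j\epsilon_j,\quad
V:=\frac1n\sum_{j\in\cM}\sigma_j^2b_jb_j^\T,\quad
\hat V:=\frac1n\sum_{j\in\cM}\epsilon_j^2b_jb_j^\T .
\]
Note that $\tilde R_n=\sqrt n(\tilde z-z_0)$. The first lemma collects the concentration bounds.

\begin{lemma}\label{pilot}
There is an event $\cE_1\in\cF$, whose complement has negligible probability, on which
\[
|z_0|\le\rho/4,\qquad cI\preceq S_n\preceq CI,\qquad\tfrac12\eta I\preceq I-V\preceq2\eta I,
\]
\[
S_n=\Sigma_n+O(\eta),\qquad\hat A^{-1}h_j=A_n^{-1}\nabla f_j(\theta_0)+O(\eta)\quad\text{for all }j.
\]
Moreover, on $\cE_1$ the event
\[
\cE_2:=\Big\{\max_{j\in\cM}|\epsilon_j|\le M,\quad|\xi|\le\rho/4,\quad\|\hat V-V\|\le\rho,\quad\frac1n\sum_{j\in\cM}\epsilon_j^2\le L+1\Big\}
\]
satisfies $P(\cE_2^c\mid\cF)\le nq_M+Ce^{-cN}$.
\end{lemma}

\pf{Proof} Let $a\in(0,1]$ be a constant to be chosen. For fixed numbers $e_j=O(1)$ and $m\in\{0,1,2\}$, consider the inequality
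\begin{equation}\label{bern}
\Big|\frac1{\eta n}\sum_{j\in\cP}e_j\epsilon_j^m-\frac1n\sum_{j=1}^ne_jE\epsilon_j^m\Big|\le a\rho .
\end{equation}
The probability that it fails while $\max_j|\epsilon_j|\le M$ is at most $2e^{-cN}$. To see this, replace $\epsilon_j^m$ by $\epsilon_j^m1\{|\epsilon_j|\le M\}$. This changes the second average by $O(q_M^{1/2})$, which is at most $a\rho/2$. The truncated summands, multiplied by $1\{j\in\cP\}$, are independent, of size $O(M^2)$ and of variance $O(\eta)$. Bernstein's inequality gives the claim.

For $\theta\in\Theta$ with $|\theta-\theta_0|\ge a\rho$, put $e_j(\theta):=(f_j(\theta)-f_j(\theta_0))/|\theta-\theta_0|$. These functions are $O(1)$ and have Lipschitz constant at most $C\sqrt n/a$. Apply (\ref{bern}) to $e_j(\theta)^2$ with $m=0$ and to $e_j(\theta)$ with $m=1$, at the $O(n^{3p})$ points of an $n^{-3}$-net. Since $M/\eta\le n$, both inequalities extend to all such $\theta$ with $2a\rho$ on the right. Outside an event of negligible probability, Condition J then gives
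\[
\frac1{\eta n}\sum_{j\in\cP}\big[(y_j-f_j(\theta))^2-\epsilon_j^2\big]\ge|\theta-\theta_0|\Big(\frac{|\theta-\theta_0|}{2L}-4a\rho\Big).
\]
Hence $|\check\theta-\theta_0|\le8La\rho$. It follows that $h_j=\nabla f_j(\theta_0)+O(\rho)$ and $y_j-f_j(\check\theta)=\epsilon_j+O(\rho)$.

Next apply (\ref{bern}) with $m=0,2$, taking for $e_j$ the constant $1$ and the entries of $\nabla f_j\nabla f_j^\T$ and $\sigma_j^2\nabla f_j\nabla f_j^\T$ at $\theta_0$. This gives
\[
\hat A=(1-\eta)A_n+O(\rho),\quad\hat B=(1-\eta)B_n+O(\rho),\quad
\frac1n\sum_{j\in\cM}\sigma_j^2h_jh_j^\T=(1-\eta)B_n+O(\rho),
\]
with constants that do not depend on $a$. Let $\cE_1\in\cF$ be the event that these relations and the bound on $|\check\theta-\theta_0|$ hold. On $\cE_1$,
\[
S_n=\frac{1+\eta}{1-\eta}\,\Sigma_n+O(\rho),\qquad V=\frac1{1+\eta}\,I+O(\rho).
\]
All the assertions about $\cE_1$ follow once $a$ and $c_0$ are small. Given $\cF$, the $b_j$ are fixed and $O(1)$, and the errors in $\cM$ have their original independent laws. The same truncation and Bernstein's inequality give the bound for $\cE_2$. \qed

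\medskip
From now on we work on $\cE_1$, and unlabelled sums and products run over $j\in\cM$. Put $d_j(z):=g_j(z)-g_j(z_0)$, so that $y_j-g_j(z)=\epsilon_j-d_j(z)$. On the complex ball $|z|\le4\rho$, the $g_j$ are holomorphic with $O(1)$ derivatives up to order three, and
\begin{equation}\label{basic}
b_j=O(1),\quad d_j(z)=O(\rho),\quad\nabla g_j(z)=\nabla g_j(0)+O(\rho),\quad\frac1n\sum b_j\nabla g_j(0)^\T=I .
\end{equation}
For $0\le s\le1$, let $G_s^*$, $\cK_s$ and $k_s$ be obtained from $G^*$, $\cK$ and $k$ by replacing $\epsilon_j$ with $s\epsilon_j$ for every $j\in\cM$. We use the following identity twice. A dot denotes $\partial/\partial s$, and $\adj$ is the adjugate matrix.

\begin{lemma}\label{piola}
For a smooth family $G_s$ of holomorphic maps from an open subset of $\mathbb C^p$ to $\mathbb C^p$,
\[
\frac\partial{\partial s}\big[e^{-n\lambda^\T G_s}\det G_s'\big]=\dv_z\big[e^{-n\lambda^\T G_s}\adj(G_s')\,\dot G_s\big].
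\]
\end{lemma}

\pf{Proof} The columns of $\adj(G_s')$ have zero divergence (Piola's identity), and $G_s'\adj(G_s')=(\det G_s')I$. So the right side equals
$e^{-n\lambda^\T G_s}\{-n\lambda^\T\dot G_s\det G_s'+{\rm tr}(\adj(G_s')\dot G_s')\}$.
By Jacobi's formula this is the left side. \qed

\medskip
The next lemma shows that $k$ is, up to an exponentially small error, an unbiased estimate of the desired normal density.

\begin{lemma}\label{mean}
On $\cE_1$, for every $u\in U$,
\[
E[k(u)\mid\cF]=k_0(u),\qquad E[k(u)^2\mid\cF]\le Cn^{3p},\qquad|k_0(u)-\varphi_n(u-z_0)|\le Cn^{3p/2}e^{-cn\rho^2}.
\]
\end{lemma}

\pf{Proof} In the first form of (\ref{K}), the $c_T$ are $\cF$-measurable. Given $\cF$, the $\ell_j$ are independent, and $\ell_j$ is affine in $\epsilon_j$. This proves the first assertion.

Let $\lambda=it$ and $z=u+r-it$ with $r,t\in U$. Since $g_j$ is real at real points, $\im d_j(z)=-t^\T\nabla g_j(0)+O(\rho|t|)$. Therefore
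\[
E[|\ell_j|^2\mid\cF]=1-2(t^\T b_j)(t^\T\nabla g_j(0))+\sigma_j^2(t^\T b_j)^2+O(\rho|t|^2).
\]
By (\ref{basic}) and Lemma \ref{pilot}, the product of these numbers over $j\in\cM\setminus T$ is at most
\[
C\exp\{n(-2|t|^2+t^\T Vt+C\rho|t|^2)\}\le Ce^{-n|t|^2}.
\]
Also $\sum_T|c_T|\le C$ and $|\varphi_n(r-it)|^2\le n^pe^{n|t|^2}$. Minkowski's inequality gives the second assertion.

For the third, let $F(z):=\varphi_n(z-u)$. For a holomorphic map $G$ put
\[
\cJ(G):=\Big(\frac n{2\pi}\Big)^p\int_U\!\int_UF(z)\,e^{-n\lambda^\T G(z)}\det G'(z)\,dt\,dr,\qquad\lambda=it,\quad z=u+r-it .
\]
Then $k_0(u)=E^*\cJ(G)$ for $G:=G_0^*=n^{-1}\sum w_jb_jd_j$. The key fact is that $G(z_0)=0$ for every value of the weights.

We always have $G=O(\rho)$ and $G'=O(1)$, so $|\cJ(G)|\le Cn^{3p/2}e^{Cn\rho^2}$. By (\ref{basic}) and Hoeffding's inequality, $\|G'(0)-I\|\le1/40$ except on a set of weights of probability at most $Ce^{-cn}$. For small $c_0$, this set contributes at most $Cn^{3p/2}e^{-cn/2}$ to $|k_0(u)-\varphi_n(u-z_0)|$.

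Fix weights outside this set. Then $\|G'-I\|\le1/20$ on $|z|\le4\rho$. Let $G_s:=(1-s)(z-z_0)+sG$. Integrating $G_s'$ along the segment from $z_0$ to $z$ gives $G_s=H_s(z)(z-z_0)$, with $H_s$ holomorphic and $\|H_s-I\|\le1/20$. Thus $\dot G_s=W_sG_s$, where $W_s:=(H_1-I)H_s^{-1}$ is holomorphic and $O(1)$. By Lemma \ref{piola},
\begin{align}
F\,\frac\partial{\partial s}\big[e^{-n\lambda^\T G_s}\det G_s'\big]
={}&\dv_z\big[Fe^{-n\lambda^\T G_s}\adj(G_s')\dot G_s\big]\notag\\
&+\frac1n\dv_\lambda\big[e^{-n\lambda^\T G_s}W_s^\T\adj(G_s')^\T\nabla F\big].\label{exact}
\end{align}
For holomorphic functions of $(\lambda,z)$ restricted to the contour, $\nabla_z=\nabla_r$ and $\nabla_\lambda=\nabla_r-i\nabla_t$. So the integral of (\ref{exact}) over $U\times U$ reduces to boundary terms. On the contour, $|\nabla F|\le2n\rho|F|$ and $|z-z_0|\le3\rho$, and hence
\[
|Fe^{-n\lambda^\T G_s}|\le n^{p/2}\exp\Big\{n\Big(\frac{|t|^2-|r|^2}2+t^\T\im G_s\Big)\Big\}
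\le n^{p/2}\exp\Big\{n\Big(\frac{3\rho^2}{20}-\frac{|t|^2+|r|^2}2\Big)\Big\}.
\]
On the boundary this is at most $n^{p/2}e^{-n\rho^2/3}$. Integrating over $s$ gives $|\cJ(G_1)-\cJ(G_0)|\le Cn^{3p/2}e^{-n\rho^2/3}$. Finally, $G_0(z)=z-z_0$, so
\[
\cJ(G_0)=\Big(\frac n{2\pi}\Big)^{3p/2}\int_U\!\int_U\exp\Big\{-\frac n2|r|^2-\frac n2|t|^2-int^\T(u-z_0)\Big\}\,dt\,dr .
\]
Extending both integrals to $\mathbb R^p$ changes this by at most $Cn^{p/2}e^{-cn\rho^2}$ and yields exactly $\varphi_n(u-z_0)$. \qed

\medskip
It remains to show that, for most samples, $k$ is almost a probability density. We need a saddlepoint estimate. Let
\[
\Lambda:=\{\zeta+it:\ \zeta,t\in\mathbb R^p,\ |\zeta|\le\rho/M,\ |t|\le\rho\}.
\]

\begin{lemma}\label{saddle}
Let $\mu\in[\eta,1]$, and let $\Psi$ and $a$ be holomorphic near $\Lambda$, with $|a|\le C$ on $\Lambda$. Suppose that $\Psi$ is real at real points, $\Psi(0)\le0$, the third derivatives of $\Psi$ are $O(M)$ on $\Lambda$, and
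\[
\re\nabla^2\Psi\succeq\tfrac14\mu I\ \text{ on }\Lambda,\qquad\nabla^2\Psi\preceq3\mu I\ \text{ at the real points of }\Lambda .
\]
Then $J:=\int_Ue^{n\Psi(it)}a(it)\,dt$ satisfies
\begin{equation}\label{Jb}
|J|\le C(n\mu)^{-p/2}\exp\Big\{n\Psi(0)-\frac{n|\nabla\Psi(0)|^2}{6\mu}\Big\}+Ce^{-cN}.
\end{equation}
If also $\re a\ge1/2$ and $|\nabla a|\le C$ on $\Lambda$, then $\re J\ge-Ce^{-cN}$.
\end{lemma}

\pf{Proof} Since $\nabla\Psi(\zeta)$ is real for real $\zeta$, Taylor's formula gives
\begin{equation}\label{decay}
\re\Psi(\zeta+it)\le\Psi(\zeta)-\mu|t|^2/8\qquad\text{on }\Lambda .
\end{equation}
Let $J(\zeta):=\int_U(e^{n\Psi}a)(\zeta+it)\,dt$, and suppose that $\Psi(\zeta)\le0$. By convexity, $\Psi(s\zeta)\le0$ for $0\le s\le1$. The derivative of $J(s\zeta)$ in $s$ is the integral of $-i\zeta^\T\nabla_t$ applied to the integrand, and so is a boundary integral over $|t|=\rho$. By (\ref{decay}),
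\begin{equation}\label{shift}
|J-J(\zeta)|\le Ce^{-N/8},\qquad|J(\zeta)|\le C(n\mu)^{-p/2}e^{n\Psi(\zeta)} .
\end{equation}

Put $m:=\nabla\Psi(0)$, so that $\Psi(\zeta)\le\Psi(0)+m^\T\zeta+\frac32\mu|\zeta|^2$. If $|m|\le3\mu\rho/M$, take $\zeta=-m/(3\mu)$, which gives $\Psi(\zeta)\le\Psi(0)-|m|^2/(6\mu)$. Otherwise take $\zeta=-(\rho/M)m/|m|$, which gives $n\Psi(\zeta)\le-N$. As $n\mu\ge1$, (\ref{shift}) proves (\ref{Jb}).

For the last assertion, let $\zeta$ minimize $\Psi$ over the real ball $|\zeta|\le\rho/M$. By strong convexity, $\Psi(\zeta)\le\Psi(0)-\mu|\zeta|^2/8$. If $|\zeta|=\rho/M$, then (\ref{shift}) gives $|J|\le Ce^{-N/8}$. Otherwise $\nabla\Psi(\zeta)=0$, and we put $H:=\nabla^2\Psi(\zeta)$. The numbers $n\{\Psi(\zeta+it)-\Psi(\zeta)\}$ and $-nt^\T Ht/2$ differ by $O(nM|t|^3)$, and both have real part at most $-n\mu|t|^2/8$. Therefore
\begin{align*}
\Big|e^{-n\Psi(\zeta)}J(\zeta)-a(\zeta)\int_Ue^{-nt^\T Ht/2}dt\Big|
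&\le C\int_{\mathbb R^p}(nM|t|^3+|t|)\,e^{-n\mu|t|^2/8}dt\\
&\le C(n\mu)^{-p/2}\frac M{\sqrt{n\mu^3}}\ \le\ C(n\mu)^{-p/2}N^{-1/2}.
\end{align*}
Since $H\preceq3\mu I$ and $n\mu\rho^2\ge1$, the Gaussian integral on the left is at least $c(n\mu)^{-p/2}$. So $\re J(\zeta)>0$ for large $N$, and (\ref{shift}) completes the proof. \qed

\begin{lemma}\label{density}
On $\cE_1\cap\cE_2$, both $\int_U(k_+-k)$ and $\int_Uk-1$ are negligible, and
\begin{equation}\label{close}
\int_U|u-z_0-\xi|\,|k(u)|\,du\le C\big(\sqrt{\eta/n}+\rho|\xi|\big).
\end{equation}
\end{lemma}

\pf{Proof} {\it The phase.} Fix $u,r\in U$ and $s\in[0,1]$. For $\lambda\in\Lambda$ put $z=u+r-\lambda$, and regard
$\ell_j=1+\lambda^\T b_j(s\epsilon_j-d_j(z))$
as a function of $\lambda$ alone. Since $|\re\lambda|\le\rho/M$ and $|\epsilon_j|\le M$,
\begin{equation}\label{ell}
\re\ell_j=1+O(\rho),\qquad1/\ell_j=1+O(\rho(1+|\epsilon_j|)).
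\end{equation}
Using the principal logarithm, define
\[
\Psi(\lambda):=\frac1n\sum\log\ell_j-\frac12(r-\lambda)^\T(r-\lambda),\qquad
a(\lambda):=\det\Big(\frac1n\sum\frac{b_j\nabla g_j(z)^\T}{\ell_j}\Big).
\]
By (\ref{K}) and (\ref{k}), $k_s(u)=(n/2\pi)^{3p/2}\int_UJ\,dr$, with $J$ as in Lemma \ref{saddle}. We check the hypotheses of that lemma with $\mu:=1-s^2+s^2\eta$. By (\ref{basic}),
\[
\nabla\ell_j=s\epsilon_jb_j+O(\rho),\qquad\nabla^2\ell_j=b_j\nabla g_j(0)^\T+\nabla g_j(0)b_j^\T+O(\rho),
\]
and the third derivatives of $\ell_j$ are $O(1)$. As $n^{-1}\sum\epsilon_j^2\le C$, we obtain
\[
\nabla^2\Psi=\frac1n\sum\Big(\frac{\nabla^2\ell_j}{\ell_j}-\frac{\nabla\ell_j\nabla\ell_j^\T}{\ell_j^2}\Big)-I
=I-\frac{s^2}n\sum\frac{\epsilon_j^2b_jb_j^\T}{\ell_j^2}+O(\rho).
\]
By (\ref{ell}), $\re(\ell_j^{-2})\le1+C\rho$ on $\Lambda$, and $\ell_j^{-2}=1+O(\rho)$ at real points. Also $\hat V=V+O(\rho)$, and $\frac12\mu I\preceq I-s^2V\preceq2\mu I$ by Lemma \ref{pilot}. Since $\rho\le c_0\mu$, both Hessian conditions follow. The third derivatives of $\Psi$ are at most $Cn^{-1}\sum(1+|\epsilon_j|)^3\le CM$. Similarly $a=1+O(\rho)$ and $\nabla a=O(1)$. Finally, $\Psi(0)=-|r|^2/2$ and
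\begin{equation}\label{m}
m:=\nabla\Psi(0)=s\xi+r-\frac1n\sum b_jd_j(u+r)=s\xi+z_0-u+O(\rho\,|u+r-z_0|).
\end{equation}

{\it Positivity.} The last assertion of Lemma \ref{saddle}, with $s=1$, gives $k(u)\ge-Cn^{3p/2}e^{-cN}$ on $U$. So $\int_U(k_+-k)$ is negligible.

{\it Total mass.} By Lemma \ref{piola}, $\partial\cK_s/\partial s=\dv_z{\cal V}$, where
\[
{\cal V}(\lambda,z):=E^*\big[e^{-n\lambda^\T G_s^*}\adj(G_s^{*\prime})\,\dot G_s^*\big],\qquad\dot G_s^*=-\frac1n\sum w_jb_j\epsilon_j .
\]
Each coordinate of $\adj(G_s^{*\prime})\dot G_s^*$ is a homogeneous polynomial of degree $p$ in the weights, and the absolute values of its coefficients sum to $O(1)$. By (\ref{w}), monomials with a repeated weight contribute zero to ${\cal V}$, while $\prod_{j\in T}w_j$ contributes $\prod_{j\in\cM\setminus T}\ell_j$. Hence ${\cal V}(\lambda,u+r-\lambda)=\tilde a(\lambda)\prod\ell_j$, where $\tilde a$ is holomorphic and $O(1)$ on $\Lambda$ by (\ref{ell}).

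In (\ref{k}), $u$ enters only through the second argument of $\cK$. The divergence theorem in $u$ therefore gives
\[
\Big|\frac d{ds}\int_Uk_s\Big|\le Cn^{3p/2}\sup_{|u|=\rho,\ r\in U}\Big|\int_Ue^{n\Psi(it)}\tilde a(it)\,dt\Big| .
\]
For $|u|=\rho$, (\ref{m}) gives $|m|\ge\rho/2-C\rho^2\ge\rho/4$. By (\ref{Jb}), the right side is at most $Cn^{3p/2}e^{-cN}$, uniformly in $s$. By Lemma \ref{mean} and $|z_0|\le\rho/4$, the quantity $\int_Uk_0-1$ is negligible. Integrating over $s$ shows that $\int_Uk-1$ is negligible too.

{\it Location.} Take $s=1$, so that $\mu=\eta$. By (\ref{Jb}), up to a negligible term,
\[
|k(u)|\le Cn^p\eta^{-p/2}\int_U\exp\Big\{-\frac{n|r|^2}2-\frac{n|m|^2}{6\eta}\Big\}\,dr .
\]
By (\ref{m}), $|u-z_0-\xi|\le2|m|+C\rho(|\xi|+|r|)$. For fixed $r$, the map $u\mapsto m$ has derivative $-I+O(\rho)$ on the convex set $U$. It is therefore injective, with Jacobian determinant at least $1/2$ in modulus. Changing variables from $u$ to $m$ bounds the left side of (\ref{close}) by $C(\sqrt{\eta/n}+\rho|\xi|+\rho/\sqrt n+1/n)$. This proves (\ref{close}). \qed

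\medskip
\pf{Proof of Theorem \ref{main}} Part (ii) is contained in Lemma \ref{pilot}.

For (i), Lemma \ref{density} shows that on $\cE_1\cap\cE_2$ the sampling density $k_+/\int_Uk_+$ is at negligible $L^1(U)$ distance from $k$. On $\cE_1$, Lemmas \ref{pilot} and \ref{mean} and the Cauchy--Schwarz inequality give
\[
E\Big[\Big(1+\int_U|k|\Big)1_{\cE_2^c}\ \Big|\ \cF\Big]\le Cn^{3p/2}(nq_M+Ce^{-cN})^{1/2},
\]
which is negligible. So on $\cE_1$, uniformly over Borel sets $D$ and up to negligible terms,
\[
P(\tilde z\in D\mid\cF)=\int_{D\cap U}E[k(u)\mid\cF]\,du=\int_{D\cap U}k_0(u)\,du=\int_D\varphi_n(u-z_0)\,du .
\]
The last step uses Lemma \ref{mean} and $|z_0|\le\rho/4$. Thus, on $\cE_1$, the conditional law of $\tilde R_n=\sqrt n(\tilde z-z_0)$ given $\cF$ is at negligible total variation distance from $\cN_p(0,I)$. Since $S_n$ is $\cF$-measurable and $P(\cE_1^c)$ is negligible, (i) follows.

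For (iii), write
\begin{align*}
\sqrt n(\tilde\theta_n-\theta_0)-Z_n={}&\sqrt n\,S_n^{1/2}(\tilde z-z_0-\xi)
+\frac1{\sqrt n}\sum_{j\in\cM}\big(\hat A^{-1}h_j-A_n^{-1}\nabla f_j(\theta_0)\big)\epsilon_j\\
&-\frac1{\sqrt n}\sum_{j\in\cP}A_n^{-1}\nabla f_j(\theta_0)\,\epsilon_j .
\end{align*}
On $\cE_1\cap\cE_2$ the sampling density is at most $2|k|$, and on $\cE_1$ we have $E[|\xi|^2\mid\cF]\le C/n$. By (\ref{close}), the modulus of the first term, restricted to $\cE_1\cap\cE_2$, has mean $O(\sqrt\eta)$. The second term has conditional second moment $O(\eta^2)$ on $\cE_1$, and the third has second moment $O(\eta)$. Markov's inequality gives (iii). \qed

\medskip
\pf{Proof of Corollary \ref{rates}} It suffices to consider large $n$. For $\beta=\infty$ take $M=L$, so that $q_M=0$. For $\beta<\infty$ take $M=(n\eta\rho^2)^{1/(\beta+2)}$, so that $N=M^\beta=(n\eta\rho^2)^\kappa$ and $q_M\le Le^{-N/L}$. In both cases $\delta_n\le Cn^C\exp\{-c(n\eta\rho^2)^\kappa\}$, and the factor $n^C$ is absorbed in the exponent. In (b), $\rho\le c_0\eta$ for large $n$, and the last assertions follow from (ii) and (iii). \qed

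\medskip
\pf{Proof of Theorem \ref{lower}} (a) Let $e_n$ be the supremum in the statement, $\theta$ the center of the ball, and $C_1$ a common Lipschitz constant of the $f_j$. Put $M:=n^{1/(\beta+2)}$, with $M:=1$ if $\beta=\infty$, and
\[
q:=e^{-n^\kappa},\qquad\Delta:=qM/C_1,\qquad\theta':=\theta+\Delta v .
\]
Under $P$, let $y_j=f_j(\theta)\pm1$ with independent fair signs. Under $P'$, generate the $y_j$ in the same way, and then replace each of them, independently with probability $q$, by $f_j(\theta)+(f_j(\theta')-f_j(\theta))/q$.

Under $P'$, $y_j$ has mean $f_j(\theta')$. Its error is $\pm1+o(1)$, except on an event of probability $q$ on which it has modulus at most $M$. For $\beta<\infty$ we have $q=\exp(-M^\beta)$. So for large $n$, both $P$ and $P'$ belong to the class in the statement. Also $P'\ge(1-q)^nP\ge(1-nq)P$ as measures, and this persists after independent randomization.

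Put $d:=\sqrt n\Delta/K$ and $x:=4nq/d=4KC_1n^{\kappa/2}$. Consider the event
\[
D:=\{\sqrt n(\tilde\gamma-v^\T\theta')/\tilde s\le-x\}.
\]
It contains $\{\sqrt n(\tilde\gamma-v^\T\theta)/\tilde s\le-x+d,\ \tilde s\le K\}$. Therefore
\[
\Phi(-x)+e_n\ge P'(D)\ge(1-nq)P(D)\ge(1-nq)\,\Phi(-x+d)-e_n .
\]
Let $\phi:=\Phi'$. For large $n$ we have $d\le x$ and $nq\le1/2$. Using $\Phi(-x+d)\ge\Phi(-x)+d\phi(x)$ and $\Phi(-x)\le\phi(x)/x$, we get
\[
2e_n\ge\Big(\frac d2-\frac{nq}x\Big)\phi(x)=\frac d4\,\phi(x).
\]
Since $d\ge q/(KC_1)$ and $x^2=16K^2C_1^2n^\kappa$, this gives $e_n\ge\exp(-C'n^\kappa)$.

(b) Clip $\tilde\theta_n$ to $[-1,2]$. By the two hypotheses, the clipped estimator has mean $\theta_0+O(e^{-c'n})$ for some $c'>0$, uniformly in $\theta_0$. This mean is a polynomial of degree at most $n$ in $f(\theta_0)$. Hence $f^{-1}$ is uniformly within $O(e^{-c'n})$ of a polynomial of degree at most $n$ on the interval $f([0,1])$, for every $n$. By Bernstein's theorem (DeVore and Lorentz (1993), Chapter 7), a function with this property extends holomorphically to a neighborhood of the interval.

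(c) Fix $t\in(1/4,3/4)$. The probability that the set contains $t$ is a polynomial $\Pi_t$ in the two Bernoulli means. Exact coverage says that $\Pi_t(x,te^{-x})=1-\alpha$ for $1/4<x<3/4$. Since $e^{-x}$ is not an algebraic function, $\Pi_t\equiv1-\alpha$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barbe, P. and Bertail, P. (1995). {\it The Weighted Bootstrap}. Springer.
\item Beran, R. (1987). Prepivoting to reduce level error of confidence sets. {\it Biometrika} 74.
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Boukai, B. and Zhang, Y. (2018). Recycled least squares estimation in nonlinear regression. arXiv:1812.06167.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
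\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc.} 89.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. {\it Ann. Math. Statist.} 25.
\item Das, D. and Lahiri, S. N. (2019). Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. {\it Bernoulli} 25.
\item DeVore, R. A. and Lorentz, G. G. (1993). {\it Constructive Approximation}. Springer.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. {\it J. Econometrics} 133.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. {\it Biometrika} 75.
\item Hartley, H. O. (1964). Exact confidence regions for the parameters in non-linear regression laws. {\it Biometrika} 51.
\item Ivanov, A. V. (1997). {\it Asymptotic Theory of Nonlinear Regression}. Kluwer.
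\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Ann. Math. Statist.} 40.
\item Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. {\it Ann. Probab.} 31.
\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\it J. Roy. Statist. Soc. B} 86.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
\item Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint.
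\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} 2.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\it Biometrika} 75.
\item Pfanzagl, J. (1973). Asymptotic expansions related to minimum contrast estimators. {\it Ann. Statist.} 1.
\item Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. {\it J. Statist. Plann. Inference} 138.
\item Sj\"ostrand, J. (1982). Singularit\'es analytiques microlocales. {\it Ast\'erisque} 95.
\item Skovgaard, I. M. (1990). On the density of minimum contrast estimators. {\it Ann. Statist.} 18.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods} 18.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. {\it Proc. Natl. Acad. Sci.} 117.
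\item Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. {\it Ann. Statist.} 9.
\end{list}}

\end{document}
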